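\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\uu}{{\bf u}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The worst-case loss of orthogonality of randomized CholeskyQR\\ for sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the order of the worst-case loss of orthogonality of
randomized CholeskyQR2. For an $m\times n$ matrix and a sketch of distortion
$\kappa$, the existing bounds are $O(\kappa^2mn\uu)$ for orthogonality and
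$O(\kappa n^2\uu)$ for the relative residual. When the entries of each matrix
operation share one summation order, as in the textbook algorithms, we reduce
both bounds by a factor $\sqrt n$, replace $m$ by the number $r$ of non-zero
rows, and weaken the condition on the input. For a Gaussian sketch with any
number $s\ge n$ of rows, whose distortion is of order $\rho=s/(s-n+1)$, the
bounds improve further to $O(r\sqrt{n\rho}\,\uu)$ and
$O(n^{3/2}(1+\ln\rho)\uu)$. The orthogonality bound is optimal in the standard
model of rounding for every $s$. For sketches of small distortion it is attained,
up to a constant, in round-to-nearest arithmetic.
\end{abstract}

\section{Introduction}
CholeskyQR factors a matrix $X\in\mathbb R^{m\times n}$ of rank $n$ by forming its
Gram matrix, computing a Cholesky factor and solving a triangular system. It is
fast on parallel machines, but it is accurate only for well-conditioned input.
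Algorithm~\ref{alg:R} therefore preconditions $X$ with the help of a sketch
$\Omega\in\mathbb R^{s\times m}$. The choice $\Omega=I_m$ gives CholeskyQR2.
Computing $Y$ by HouseholderQR of $A$ gives randomized Householder--Cholesky QR (RHC).

\begin{algorithm}[H]
\caption{$[Q,R]=\mbox{RCholeskyQR2}(X)$, in the form studied in \cite{GF}}
\label{alg:R}
\begin{algorithmic}[1]
\STATE $A=\Omega X$,
\STATE $G=A^\top A$,\quad $Y=\mbox{Cholesky}(G)$,\quad $W=XY^{-1}$,
\STATE $C=W^\top W$,\quad $Z=\mbox{Cholesky}(C)$,\quad $Q=WZ^{-1}$,
\STATE $R=ZY$.
\end{algorithmic}
\end{algorithm}

\subsection{Development of the analysis of CholeskyQR}
Yamamoto et al.\ \cite{YNYF} bound the loss of orthogonality of one pass of
CholeskyQR on $W$ by
\begin{equation}\label{eq:old}
5\kappa_2(W)^2\,(mn+n(n+1))\uu ,
\end{equation}
where $\uu$ is the unit roundoff. Fukaya et al.\ \cite{Shifted} bound the residual of
CholeskyQR2 by $O(n^2\uu)\norm X_2$. Randomized preconditioners are studied in
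\cite{Novel,Bal,HSBY,GI}, and Guan and Fan \cite{GF} analyze Algorithm~\ref{alg:R}
for sparse $X$. Recent work treats mixed precision \cite{GCI,LF} and matrix-free
variants \cite{BMM}. Smaller bounds are available with higher precision in some
steps \cite{Bal} or with a random model of rounding \cite{GFprob}. For the worst
case in one precision, we know of no earlier bound of smaller order than $mn\uu$
for this family of algorithms. The dependence on the sketch has also been unclear.
Garrison and Ipsen \cite{GI} prove a bound quadratic in $\kappa_2(W)$, but observe
only linear growth in their experiments.

\subsection{Considerations and contributions}
We improve the main theorem of \cite{GF} without changing the algorithm.
Theorem~\ref{thm:main} holds for any sketch. It gains a factor $\sqrt n$ in both
orthogonality and residual under weaker conditions on $X$ and $\Omega$, provided the
summation order satisfies Assumption~\ref{as:order}. Theorem~\ref{thm:gauss} treats
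Gaussian sketches of every size, including $s=n$. It lowers the exponent of the
distortion from $2$ to $1/2$ in orthogonality and leaves only a logarithm in the
residual. Theorems~\ref{thm:low1} and~\ref{thm:low2} are matching lower bounds for
orthogonality. Corollary~\ref{cor:any} shows what remains true for arbitrary
summation orders.

The proofs start from two classical ideas. The first is to bound rounding errors by
the norms of intermediate matrices, as Wilkinson \cite{Wil} and Kie{\l}basi\'nski
\cite{Kie} did for Cholesky factorization and Bj\"orck \cite{Bj} did for
Gram--Schmidt. Our estimate \eqref{eq:chol} is of their type. Matrix partial sums
on a common tree also appear in the second-moment analysis of \cite{Sao}. The
second idea is invariance under column scaling \cite{Dem}, which is used for
CholeskyQR in \cite{Bal,CMS}. The main new observation is that a Gaussian sketch
makes $W$ a graded matrix: a column scaling reduces its condition number from order
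$\rho$ to $O(\sqrt\rho)$, and this grading survives the rounding errors.

\subsection{Outline and notations}
Section~\ref{sec:pre} collects known results. Section~\ref{sec:main} proves the
upper bounds. Section~\ref{sec:ext} contains extensions, lower bounds and comparisons.

Throughout, $2\le n\le s\le m$, $\uu\le2^{-10}$ and $m\uu\le1/64$. Constants in
$O(\cdot)$ do not depend on $\uu$ or on the dimensions. For $M$ with $n$ columns and
singular values $\sigma_1(M)\ge\dots\ge\sigma_n(M)>0$, put
$\kappa_2(M)=\sigma_1(M)/\sigma_n(M)$ and
\[
\psi(M)=\frac{\norm M_F}{\sigma_n(M)},\qquad
\varphi(M)=\frac{\norm{M^\top M}_F}{\sigma_n(M)^2}.
\]
Since $\psi^2=\sum_i(\sigma_i/\sigma_n)^2$ and $\varphi^2=\sum_i(\sigma_i/\sigma_n)^4$,
\begin{equation}\label{eq:chain}
\sqrt n\le\psi\le\varphi\le\kappa_2\psi\le\min(\psi^2,\sqrt n\,\kappa_2^2).
\end{equation}
We write $N\sim_{[a,b]}M$ if $a\norm{Mx}_2\le\norm{Nx}_2\le b\norm{Mx}_2$ for all $x$.
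This relation is preserved by right multiplication. By the minimax principle it gives
$a\sigma_i(M)\le\sigma_i(N)\le b\sigma_i(M)$, and hence
$\psi(N)\le(b/a)\psi(M)$ and $\varphi(N)\le(b/a)^2\varphi(M)$.
For upper triangular $K$, we denote by $\wt K$ its strictly upper part, by $K_l$ its
leading $l\times l$ block, and by $K_{[i]}$ its trailing block with indices $i,\dots,n$.
The set $\mathcal P$ consists of all $P=\diag(\pi_1,\dots,\pi_n)$ with
$\pi_1\ge\dots\ge\pi_n>0$.

\section{Some results from the literature}\label{sec:pre}

\subsection{Rounding error analysis}
We use the standard model without overflow or underflow. Each arithmetic operation
or square root multiplies its exact result by $1+\delta$ with $|\delta|\le\uu$, and
adding zero is exact. A \emph{run} is any admissible choice of the $\delta$'s.
All upper bounds hold for every run.

Let $D$ be a positive diagonal matrix. A run on $X$ gives a run on $XD$ with the
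same $\delta$'s. In it, $A,G,Y,R$ become $AD,DGD,YD,RD$, and $W,C,Z,Q$ are unchanged.
Likewise, step~3 on $W$ gives a run of step~3 on $WD$, with output $Q$ and $ZD$.
These scalings are used only in the analysis.

\begin{lemma}[Classical bounds {\cite[Chapters 3, 8, 10, 19]{Higham}}]\label{lem:classical}
Let $\gamma_k=k\uu/(1-k\uu)$. For any order of summation, a product with inner
dimension $k$, a triangular solve and a completed Cholesky factorization satisfy
\[
|fl(MN)-MN|\le\gamma_k|M||N|,\quad |WY-X|\le\gamma_n|W||Y|,\quad
|Y^\top Y-G|\le\gamma_{n+1}|Y|^\top|Y| .
\]
HouseholderQR of $A\in\mathbb R^{s\times n}$ returns $Y$ with $A+\Delta A=HY$,
$H^\top H=I_n$ and $\norm{\Delta Ae_j}_2\le\wt\gamma_{sn}\norm{Ae_j}_2$ for all $j$.
Here, $\wt\gamma_k=\gamma_{ck}$ for a small absolute constant $c$.
\end{lemma}

\subsection{Matrix sketching}
We call $\Omega$ an $\epsilon$-embedding for $X$ if
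$\Omega X\sim_{[\sqrt{1-\epsilon},\sqrt{1+\epsilon}]}X$, and we put
$\kappa_\epsilon=\sqrt{(1+\epsilon)/(1-\epsilon)}$. A Gaussian sketch has independent
$N(0,1/s)$ entries.

\begin{lemma}[Gaussian matrices]\label{lem:known}
Let $\Gamma\in\mathbb R^{k\times l}$, $k\ge l$, have independent $N(0,1)$ entries.
Let $y\ge0$ and $q\ge1$.
\begin{itemize}
\item[(a)] $\mathbb P(\norm\Gamma_2>\sqrt k+\sqrt l+y)\le e^{-y^2/2}$.
\item[(b)] $\mathbb P(\norm{\Gamma^\dagger}_2>eq\sqrt k/(k-l+1))\le q^{-(k-l+1)}$.
\item[(c)] If $F$ is $a$-Lipschitz in $\norm\cdot_F$, then
$\mathbb P(F(\Gamma)>\mathbb EF(\Gamma)+ay)\le e^{-y^2/2}$.
\item[(d)] If $z\sim N(0,I_l)$ is independent of $\Gamma$, then
$z^\top(\Gamma^\top\Gamma)^{-1}z$ is distributed as a ratio
$\chi^2_l/\chi^2_{k-l+1}$ of independent chi-square variables.
\end{itemize}
\end{lemma}
See \cite[Propositions A.2, A.3 and 10.3]{HMT} for (a)--(c) and
\cite[Theorem 3.2.12]{Muir} for (d). Part (b) comes from \cite{CD}. For $l=1$ it is
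the Chernoff bound for $\chi_k^2$.

\subsection{The existing result for RCholeskyQR2}
In the model of \cite{GF}, $X$ has $v$ dense columns, each with at most $t_1$ non-zero
entries of size at most $c_1$. The other columns have at most $t_2$ non-zero entries
of size at most $c_2$. The parameter
$j_0=(vt_1c_1^2+nt_2c_2^2)^{1/2}/\norm X_2$ satisfies $\psi(X)\le j_0\kappa_2(X)$.
We quote the following result only for comparison.

\begin{lemma}[{\cite[Theorem 3.3]{GF}}]\label{lem:GF}
Let $\Omega$ be an $\epsilon$-embedding for $X$, let $\omega=1.02m\uu\norm\Omega_F$, and suppose
\[
\frac1{\kappa_\epsilon}\ge\frac{116}{11}\sqrt{(m+n+1)n\uu}+\frac3{88},\qquad
10.5\,j_0\kappa_2(X)\max\Big\{\omega,\ (\sqrt{1+\epsilon}+\omega)\sqrt{(s+n+1)\uu}\Big\}
\le\sqrt{1-\epsilon}.
\]
Then $\norm{Q^\top Q-I_n}_F\le5a^2(m+n+1)n\uu$ and $\norm{QR-X}_F\le b\norm X_2$,
for explicit $a\ge1.31\kappa_\epsilon$ and
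$b\ge\kappa_\epsilon(2.46j_0n^{3/2}+1.24n^2)\uu$.
\end{lemma}

\section{Rounding error analysis of randomized CholeskyQR}\label{sec:main}

\subsection{Settings of RCholeskyQR2}
Let $X$ have $r$ non-zero rows and at most $t$ non-zero entries in each column. In the
model above, $r\le\min(m,vt_1+nt_2)$ and $t\le\max(t_1,t_2)$. Dense matrices are the
case $r=t=m$. Note that $r\ge n$, and that zero rows of $X$ give zero rows of $W$.
From now on, the letters in Algorithm~\ref{alg:R} denote computed matrices, and
\[
E_S=A-\Omega X,\quad E_X=WY-X,\quad E_1=C-W^\top W,
\]
\[
E_2=Z^\top Z-C,\quad E_3=QZ-W,\quad E_4=R-ZY .
\]

Every operation in the algorithm is a sum of matrices. A product $MN$ is the sum of
the rank-one terms $(Me_k)(e_k^\top N)$. Cholesky factorization evaluates
$G-\wt Y^\top\wt Y$, and the triangular solve evaluates $X-W\wt Y$, with the products
expanded in the same way. In these two cases, each entry is then finished by a
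division or a square root.

\begin{assumption}[Common summation order]\label{as:order}
Within each operation, all entries add the terms according to the same binary tree.
Zero terms may be skipped, and different operations may use different trees.
\end{assumption}

The textbook algorithms, which accumulate in increasing order of $k$, satisfy this
assumption. So does a Gram matrix accumulated over blocks of rows and reduced along
a fixed tree.

Let $X=UR_0$ and $\Omega U=VT$ be exact thin QR factorizations with positive
diagonals, where $\Omega U$ has rank $n$. The \emph{distortion} of the sketch is
$\kappa_2(T)$. In exact arithmetic, $Y=TR_0$ and $W=UT^{-1}$. Define
\[
\Phi=\min_{P\in\mathcal P}\varphi(T^{-1}P),\qquad
\Psi=\min_{P\in\mathcal P}\psi(T^{-1}P).
\]
The minima exist because both functions tend to infinity as $\pi_n/\pi_1\to0$.
Taking $P=I_n$ gives
\begin{equation}\label{eq:PhiPsi}
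\Phi\le\sqrt n\,\kappa_2(T)^2,\qquad \Psi\le\sqrt n\,\kappa_2(T).
\end{equation}

\subsection{Theoretical results of RCholeskyQR2}

\begin{theorem}[RCholeskyQR2 with an arbitrary sketch]\label{thm:main}
Let Assumption~\ref{as:order} hold. Suppose that, for some positive diagonal $D$,
\begin{align}
\norm{E_SD}_2&\le0.1\,\sigma_n(T)\sigma_n(XD),\label{eq:h1}\\
(s+9n)\uu\,\kappa_2(T)^2\varphi(XD)&\le0.05,\label{eq:h2}\\
(r+9n)\uu\,\Phi&\le0.05.\label{eq:h3}
\end{align}
Then Algorithm~\ref{alg:R} does not break down, and
\begin{align}
\norm{Q^\top Q-I_n}_F&\le3(r+14n)\uu\,\Phi,\label{eq:orth}\\
\norm{QR-X}_F&\le15n\uu\,\Psi\norm X_2.\label{eq:res}
\end{align}
For an $\epsilon$-embedding, these bounds are at most
$3\kappa_\epsilon^2(r+14n)\sqrt n\,\uu$ and $15\kappa_\epsilon n^{3/2}\uu\norm X_2$.
\end{theorem}

Section~\ref{sec:cmp} shows that the hypotheses of Lemma~\ref{lem:GF} imply
\eqref{eq:h1}--\eqref{eq:h3}. For the Gaussian sketch, fix $0<p<1$ and set
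\[
d=s-n+1,\quad\rho=\frac sd,\quad q=\max\{2,(6/p)^{1/d}\},\quad
\lambda=eq,\quad\mu=2+\sqrt{2\ln q},\quad L=\lambda\mu .
\]
We have $1<\rho\le n$. The number $L$ is bounded in terms of $p$ alone, and $L<18$
whenever $d\ge\log_2(6/p)$.

\begin{theorem}[RCholeskyQR2 with a Gaussian sketch of any size]\label{thm:gauss}
Let Assumption~\ref{as:order} hold, and let $\Omega$ be a Gaussian sketch, which may
be rounded when it is stored. Suppose that, for some positive diagonal $D$,
\[
31L\rho\,t\uu\,\psi(XD)\le1,\quad
20L^2\rho^2(s+9n)\uu\,\varphi(XD)\le1,\quad
480L^2\sqrt{n\rho}\,(r+9n)\uu\le1 .
\]
Then, with probability at least $1-p$, Algorithm~\ref{alg:R} does not break down, and
\[
\norm{Q^\top Q-I_n}_F\le72L^2(r+14n)\sqrt{n\rho}\,\uu,\qquad
\norm{QR-X}_F\le22L\,n^{3/2}(1+\ln\rho)\,\uu\norm X_2 .
\]
\end{theorem}

\subsection{Lemmas for proving Theorem~\ref{thm:main}}
Assumption~\ref{as:order} is in force for the rest of Section~\ref{sec:main}.

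\begin{lemma}[Estimating a matrix sum]\label{lem:sum}
Let $\widehat S$ be the computed sum of at most $m$ matrices, each formed with at most
one rounding per entry. Let $S$ be the exact sum, and let $S_\nu$ be the exact sum of
the terms below a node $\nu$ of the tree. Then
\[
\norm{\widehat S-S}_F\le1.02\uu\sum_\nu\norm{S_\nu}_F,
\]
where $\nu$ runs over the internal nodes and the rounded leaves.
\end{lemma}
\begin{proof}
Let $F_\nu$ be the error at $\nu$, and let $\Delta_\nu$ hold the $\delta$'s committed
there. With $\circ$ the entrywise product and $\nu',\nu''$ the children of $\nu$,
\[
F_\nu=(F_{\nu'}+F_{\nu''})+(F_{\nu'}+F_{\nu''}+S_\nu)\circ\Delta_\nu .
\]
At a leaf, the terms of the children are absent. Hence
$\norm{F_\nu}_F\le(1+\uu)(\norm{F_{\nu'}}_F+\norm{F_{\nu''}}_F)+\uu\norm{S_\nu}_F$.
The claim follows by induction, since $(1+\uu)^m\le1.02$.
\end{proof}

\begin{lemma}[Estimating the Gram matrix and its Cholesky factor]\label{lem:gram}
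Let $M$ have $n$ columns, rank $n$ and at most $k\le m$ non-zero rows. If
$\xi=(k+9n)\uu\,\varphi(M)\le0.1$, then Cholesky factorization of $G=fl(M^\top M)$
completes, and its factor $Y$ satisfies
\begin{equation}\label{eq:gram}
\norm{Y^\top Y-M^\top M}_F\le1.2\,\xi\,\sigma_n(M)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $h=\norm{M^\top M}_F$ and discard the zero rows. Each partial sum of the Gram
matrix satisfies $0\preceq S_\nu\preceq M^\top M$, so $\norm{S_\nu}_F\le h$. The norms
of the leaves add up to $\tr(M^\top M)\le\sqrt n\,h$. By Lemma~\ref{lem:sum},
\[
\norm{G-M^\top M}_F\le1.02(k+\sqrt n)\uu h .
\]

Suppose first that the factorization completes, and put
$g=\max(\norm G_F,\norm{Y^\top Y}_F)$. We have
$\wt Y^\top\wt Y\preceq2Y^\top Y+2\diag(Y_{ii}^2)$ and $Y_{ii}^2\le(Y^\top Y)_{ii}$, so
$\norm{\wt Y^\top\wt Y}_F\le4g$. The sum $S=G-\wt Y^\top\wt Y$ therefore has $n-1$
internal nodes, each of norm at most $5g$. The norms of its rounded leaves add up to
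$\norm{\wt Y}_F^2\le\sqrt n\,g$.

The symmetric matrix $N=Y^\top Y-\wt Y^\top\wt Y$ has entries $Y_{ii}Y_{ij}$ for $i\le j$,
and $\norm N_F\le5g$. The final divisions and square roots give
$|N-\widehat S|\le2.01\uu|N|$. Since $Y^\top Y-G=(N-\widehat S)+(\widehat S-S)$ and $n\ge2$,
\begin{equation}\label{eq:chol}
\norm{Y^\top Y-G}_F\le\big(1.02(5n-5+\sqrt n)+10.05\big)\uu g\le8.3n\uu g .
\end{equation}
Let $\eta=\norm{G-M^\top M}_F+\norm{Y^\top Y-G}_F$. Then $g\le h+\eta$, and so
$\eta\le1.02(k+9n)\uu(h+\eta)$. As $(k+9n)\uu\le0.1$, we obtain
$\eta\le1.2(k+9n)\uu h$. This gives \eqref{eq:gram}.

To exclude breakdown, multiply every $\delta$ of the run by $\tau\in[0,1]$, taking
$\delta=0$ for operations that were not reached. The set of $\tau$ for which all pivots
are positive contains $0$ and is open in $[0,1]$. On this set the estimate above
applies, so $Y_{ii}^2\ge\sigma_n(Y)^2\ge0.88\,\sigma_n(M)^2$. By induction on $i$ and
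continuity, this bound persists at its limit points. The set is thus closed as well,
and it contains $1$.
\end{proof}

\begin{lemma}[Estimating a triangular solve and the final product]\label{lem:solve}
For any right-hand side $X$, any nonsingular upper triangular $Y$ and any positive
diagonal $P$, the computed solution $W$ satisfies
\begin{equation}\label{eq:solve}
\norm{WY-X}_F\le1.02n\uu(\norm X_F+2\beta),\qquad
\beta=\min\{\norm W_2\norm Y_F,\ 2\norm{WP}_F\norm{P^{-1}Y}_2\}.
\end{equation}
Moreover, $\norm{fl(ZY)-ZY}_F\le2.04n\uu\norm{ZP}_F\norm{P^{-1}Y}_2$.
\end{lemma}
\begin{proof}
A sum of some rank-one terms of $W\wt Y$ has the form
$W\Pi\wt Y=(WP)\Pi(P^{-1}\wt Y)$, where $\Pi$ is a coordinate projection. Since
$\norm{P^{-1}\wt Y}_2\le2\norm{P^{-1}Y}_2$, its Frobenius norm is at most $\beta$.
The same bound holds for $W(Y-\wt Y)$. The sum $X-W\wt Y$ has $n-1$ rounded leaves of norm at
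most $\beta$, and $n-1$ internal nodes of norm at most $\norm X_F+\beta$. The divisions
add an error of at most $1.02\uu\beta$. Lemma~\ref{lem:sum} gives \eqref{eq:solve}.
For $ZY$, each of the $2n-1$ nodes has the form $(ZP)\Pi(P^{-1}Y)$.
\end{proof}

The next elementary fact shows that triangular perturbations do not destroy a
monotone scaling.

\begin{lemma}[Estimating a scaled triangular matrix]\label{lem:graded}
Let $K$ be upper triangular and $P\in\mathcal P$. Put $w_1=\pi_1^{-2}$ and
$w_i=\pi_i^{-2}-\pi_{i-1}^{-2}\ge0$ for $i\ge2$. Then
\[
\norm{P^{-1}KP}_2\le\norm K_2,\qquad \norm{P^{-1}K}_2^2\le\sum_iw_i\norm{K_{[i]}}_2^2 .
\]
\end{lemma}
\begin{proof}
Summation by parts gives $\norm{P^{-1}x}_2^2=\sum_iw_i\norm{x_{i:n}}_2^2$. Also,
$(Kx)_{i:n}=K_{[i]}x_{i:n}$. Hence
$\norm{P^{-1}Kx}_2^2\le\sum_iw_i\norm{K_{[i]}}_2^2\norm{x_{i:n}}_2^2$.
Use $\norm{K_{[i]}}_2\le\norm K_2$ for the first claim and
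$\norm{x_{i:n}}_2\le\norm x_2$ for the second.
\end{proof}

\begin{lemma}[Estimating $Y$]\label{lem:Y}
Under \eqref{eq:h1} and \eqref{eq:h2}, the first Cholesky factorization completes, and
\begin{equation}\label{eq:Y}
Y\sim_{[0.85,1.15]}\Omega X,\qquad n\uu\,\kappa_2(T)\psi(XD)\le0.005 .
\end{equation}
\end{lemma}
\begin{proof}
By scaling, we may take $D=I_n$. We have $\Omega X\sim_{[\sigma_n(T),\sigma_1(T)]}X$, so
\eqref{eq:h1} gives $A\sim_{[0.9,1.1]}\Omega X$. Therefore
$(s+9n)\uu\,\varphi(A)\le(1.1/0.9)^2\cdot0.05\le0.075$. Lemma~\ref{lem:gram} yields
$Y\sim_{[\sqrt{0.91},\sqrt{1.09}]}A$, which proves the first claim. The second follows
from \eqref{eq:h2}, \eqref{eq:chain} and $s\ge n$.
\end{proof}

\begin{lemma}[Estimating $W$]\label{lem:W}
If $Y$ is upper triangular and \eqref{eq:Y} holds, then for all $P\in\mathcal P$ and all $i$,
\begin{equation}\label{eq:W}
0.852\le\frac{\sigma_i(WP)}{\sigma_i(T^{-1}P)}\le1.2,\qquad
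\norm{P^{-1}Y}_2\le1.15\norm{P^{-1}T}_2\norm X_2 .
\end{equation}
\end{lemma}
\begin{proof}
The matrix $K=Y(TR_0)^{-1}$ is upper triangular, with singular values in $[0.85,1.15]$.
Lemma~\ref{lem:graded}, applied to $K$ and $K^{-1}$, shows that the singular values of
$K'=P^{-1}KP$ lie in the same interval. We have the exact identities
\begin{equation}\label{eq:id}
WP=(U+E_XR_0^{-1})\,(T^{-1}P)\,K'^{-1},\qquad P^{-1}Y=K'(P^{-1}T)R_0 .
\end{equation}
The second one proves the second claim.

The number $\vartheta=\norm{E_XR_0^{-1}}_2$ does not change when the columns of $X$ are
scaled, so we estimate it with $D=I_n$. By \eqref{eq:id} with $P=I_n$,
\[
\norm W_2\le(1+\vartheta)\norm{T^{-1}}_2/0.85,\qquad\norm Y_F\le1.15\norm T_2\norm X_F .
\]
Then \eqref{eq:solve} and \eqref{eq:Y} give
\[
\vartheta\le1.02n\uu\,\kappa_2(T)\psi(X)\big(1+2.71(1+\vartheta)\big)
\le0.0051(3.71+2.71\vartheta).
\]
Thus $\vartheta\le0.02$, and the singular values of $U+E_XR_0^{-1}$ lie in $[0.98,1.02]$.
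The first claim now follows from \eqref{eq:id}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Lemmas~\ref{lem:Y} and~\ref{lem:W} give \eqref{eq:W}. We treat orthogonality first and
then the residual.

\subsubsection{The upper bound of orthogonality}
Choose $P$ attaining $\Phi$. By \eqref{eq:W}, $\varphi(WP)\le(1.2/0.852)^2\Phi\le2\Phi$.
Hence $\xi=(r+9n)\uu\,\varphi(WP)\le0.1$ by \eqref{eq:h3}. We apply
Lemma~\ref{lem:gram} to $WP$. The second Cholesky factorization completes, and
\begin{equation}\label{eq:Z}
Z\sim_{[0.938,1.06]}W .
\end{equation}
The exact matrix $Q_0=WZ^{-1}$ satisfies $\norm{Q_0}_2\le1.067$ and
\[
\norm{Q_0^\top Q_0-I_n}_F\le\norm{(ZP)^{-1}}_2^2\,\norm{P(E_1+E_2)P}_F\le1.37\,\xi .
\]
Since $Q-Q_0=(E_3P)(ZP)^{-1}$, Lemma~\ref{lem:solve} for the scaled solve and
\eqref{eq:Z} give
\begin{equation}\label{eq:f}
\norm{Q-Q_0}_F\le1.09n\uu\,\psi(WP)\,(1+2.12\norm Q_2).
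\end{equation}
Here, $n\uu\,\psi(WP)\le n\uu\,\varphi(WP)\le\xi/10\le0.01$. Therefore
$\norm Q_2\le1.067+0.0109(1+2.12\norm Q_2)$, and so $\norm Q_2\le1.11$. Putting this into
\eqref{eq:f} gives $\norm{Q-Q_0}_F\le3.66n\uu\,\varphi(WP)$. Consequently,
\begin{align*}
\norm{Q^\top Q-I_n}_F&\le1.37\,\xi+(\norm Q_2+\norm{Q_0}_2)\norm{Q-Q_0}_F\\
&\le\big(1.37(r+9n)+8n\big)\uu\,\varphi(WP)\le3(r+14n)\uu\,\Phi .
\end{align*}
This proves \eqref{eq:orth}.

\subsubsection{The upper bound of residual}
Now choose $P$ attaining $\Psi$. By \eqref{eq:W},
$\beta_0=\norm{WP}_F\norm{P^{-1}Y}_2\le1.38\,\Psi\norm X_2$. We have
$QR-X=E_X+E_3Y+QE_4$. Lemma~\ref{lem:solve}, \eqref{eq:Z} and $\norm Q_2\le1.11$ give
\begin{align*}
\norm{E_X}_F&\le1.02n\uu\norm X_F+4.08n\uu\beta_0,\\
\norm{E_3Y}_F&\le\norm{E_3P}_F\norm{P^{-1}Y}_2
\le1.02(1+2\cdot1.11\cdot1.06)n\uu\beta_0\le3.43n\uu\beta_0,\\
\norm{QE_4}_F&\le1.11\cdot2.04\cdot1.06\,n\uu\beta_0\le2.41n\uu\beta_0 .
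\end{align*}
Since $\norm X_F\le\sqrt n\norm X_2\le\Psi\norm X_2$, the total is at most
$(1.02+9.92\cdot1.38)n\uu\Psi\norm X_2$. This proves \eqref{eq:res}. The last statement
of the theorem follows from \eqref{eq:PhiPsi} and $\kappa_2(T)\le\kappa_\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}
We need one lemma on $T$ and one on the rounding errors of the sketch.

\begin{lemma}[Estimating $\Phi$ and $\Psi$]\label{lem:T}
For a Gaussian sketch, with probability at least $1-2p/3$, we have
$\norm T_2\le\mu$, $\norm{T^{-1}}_2\le\lambda\rho$ and
\[
\min_{P\in\mathcal P}\kappa_2(T^{-1}P)^2\le12L^2\rho,\qquad
\Phi\le24L^2\sqrt{n\rho},\qquad\Psi\le L\sqrt{2n}\,(1+\ln\rho).
\]
\end{lemma}
\begin{proof}
Put $d_i=s-i+1$ and $\theta_i=d_i/s$, so that $1=\theta_1>\dots>\theta_n=1/\rho$.
The matrix $\sqrt s\,\Omega U$ is standard Gaussian. The block $T_i$ has the singular
values of the first $i$ columns of $\Omega U$. The block $T_{[i]}$ has the singular values
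of the last $n-i+1\le d_i$ columns, projected onto the $d_i$-dimensional orthogonal
complement of the preceding columns. By Lemma~\ref{lem:known}(a) and (b), each of
\begin{equation}\label{eq:profile}
\norm{T_i^{-1}}_2\le\lambda/\theta_i,\qquad\norm{T_{[i]}}_2\le\mu\sqrt{\theta_i}
\end{equation}
fails with probability at most $q^{-d_i}$. As $2\sum_{k\ge d}q^{-k}\le4q^{-d}\le2p/3$, we
may assume \eqref{eq:profile} for all $i$. This includes the bounds on $\norm T_2$ and
$\norm{T^{-1}}_2$.

Take $\pi_i=\theta_i^{\,a}$ with $a>0$. Lemma~\ref{lem:graded} and \eqref{eq:profile} give
\begin{equation}\label{eq:alpha}
\norm{P^{-1}T}_2^2\le\mu^2\Big(1+\sum_{i\ge2}(\theta_i^{-2a}-\theta_{i-1}^{-2a})\theta_i\Big)
\le\mu^2\Big(1+2a\int_{1/\rho}^1x^{-2a}\,dx\Big).
\end{equation}

\emph{The choice $a=2/3$.} Here, \eqref{eq:alpha} is at most $4\mu^2\rho^{1/3}$. Let
$M=T^{-1}P$, and let $M^{(l)}$ consist of its first $l$ columns. Put
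$B_k=\sum_{i\le k}(T^{-1}e_i)(T^{-1}e_i)^\top$, so that $\norm{B_k}_2=\norm{T_k^{-1}}_2^2$.
Summation by parts gives
$M^{(l)}M^{(l)\top}=\pi_l^2B_l+\sum_{k<l}(\pi_k^2-\pi_{k+1}^2)B_k$. Thus
\[
\norm{M^{(l)}}_2^2\le\lambda^2\Big(\theta_l^{-2/3}+\frac43\int_{\theta_l}^1x^{-5/3}\,dx\Big)
\le3\lambda^2\theta_l^{-2/3}.
\]
The case $l=n$ yields $\kappa_2(M)^2\le12L^2\rho$. By the minimax principle, the $l$-th
smallest singular value of $M$ is at most $\norm{M^{(l)}}_2$. Hence
\[
\norm{M^\top M}_F^2\le9\lambda^4\sum_l\theta_l^{-4/3}
\le9\lambda^4\big(\rho^{4/3}+3s(\rho^{1/3}-1)\big)\le36\lambda^4n\rho^{1/3}.
\]
The last step uses $\rho\le n$ and $s(1-\rho^{-1/3})\le s(1-\rho^{-1})=n-1$. Therefore
$\Phi\le6\lambda^2\sqrt n\rho^{1/6}\cdot4\mu^2\rho^{1/3}=24L^2\sqrt{n\rho}$.

\emph{The choice $a=1/2$.} Here, \eqref{eq:alpha} equals $\mu^2(1+\ln\rho)$. Moreover,
\[
\norm{T^{-1}P}_F^2\le\lambda^2\sum_l\theta_l^{-1}\le\lambda^2(\rho+s\ln\rho)
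\le2\lambda^2n(1+\ln\rho),
\]
because $s=n-1+d$ and $d\ln\rho\le d(\rho-1)=n-1$. The bound on $\Psi$ follows.
\end{proof}

\begin{lemma}[Estimating $E_S$]\label{lem:ES}
For a Gaussian sketch and fixed $D$, we have $\norm{E_SD}_F\le3.06\,\mu t\uu\norm{XD}_F$
with probability at least $1-p/3$.
\end{lemma}
\begin{proof}
By scaling, take $D=I_n$. Column $j$ of $\Omega X$ is a sum of at most $t$ non-zero vectors.
Its partial sums are $\Omega x_{j,\nu}$, where $x_{j,\nu}$ is $Xe_j$ with some entries set to
zero. We count every leaf twice to allow for the rounding of $\Omega$. This gives at most
$3t$ nodes, each with at most $t$ roundings above it. The proof of Lemma~\ref{lem:sum} yields
\[
\norm{E_S}_F\le1.02\uu F(\Omega),\qquad
F(\Omega)^2=\sum_j\Big(\sum_\nu\norm{\Omega x_{j,\nu}}_2\Big)^2 .
\]
Since $\mathbb E\norm{\Omega x}_2^2=\norm x_2^2$, the Cauchy--Schwarz inequality gives
$\mathbb EF\le3t\norm X_F$. Also, $F$ is a seminorm with
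$F(\Omega)\le3t\norm X_F\norm\Omega_F$. By Lemma~\ref{lem:known}(c),
$F\le3t\norm X_F(1+\sqrt{2\ln q})$ except with probability $q^{-s}\le p/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
With probability at least $1-p$, the conclusions of both lemmas hold. Then
$\sigma_n(T)\ge1/(\lambda\rho)$ and $\kappa_2(T)\le L\rho$. The three hypotheses imply
\eqref{eq:h1}, \eqref{eq:h2} and \eqref{eq:h3}, respectively. It remains to put the bounds
on $\Phi$ and $\Psi$ into \eqref{eq:orth} and \eqref{eq:res}.
\end{proof}

\begin{remark}
Lemmas~\ref{lem:W} and~\ref{lem:T} give $\min_P\kappa_2(WP)^2\le24L^2\rho$, whereas
$\kappa_2(W)$ itself is typically of order $\rho$ \cite{CD}. So the squared condition number
that governs step~3 grows at most linearly in the distortion. This is a rigorous counterpart,
for Gaussian sketches, of what \cite{GI} observed for a sketch based on sampling.
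\end{remark}

\subsection{RHC for sparse matrices}

\begin{corollary}[Rounding error analysis of RHC]\label{cor:RHC}
Theorem~\ref{thm:main} holds for RHC if \eqref{eq:h2} is replaced by
\[
(\wt\gamma_{sn}+6n\uu)\,\kappa_2(T)\,\psi(XD)\le0.03 .
\]
Theorem~\ref{thm:gauss} holds for RHC if its second hypothesis is replaced by this
inequality with $L\rho$ in place of $\kappa_2(T)$.
\end{corollary}
\begin{proof}
As before, $A\sim_{[0.9,1.1]}\Omega X$, so $\psi(AD)\le1.23\,\kappa_2(T)\psi(XD)$. By
Lemma~\ref{lem:classical}, $\norm{\Delta AD}_2\le0.037\sigma_n(AD)$. Hence
$Y\sim_{[0.963,1.037]}A$, and \eqref{eq:Y} holds. The proofs above use \eqref{eq:h2} only
through \eqref{eq:Y}.
\end{proof}

Thus the new error bounds also hold in the range of RHC, where the condition number
may be proportional to $\uu^{-1}$.

\section{Extensions, lower bounds and comparisons}\label{sec:ext}

\subsection{CholeskyQR2 and arbitrary summation orders}
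For $\Omega=I_m$, we have $E_S=0$, $T=I_n$ and $\Phi=\Psi=\sqrt n$. Deleting the zero rows
and applying Theorem~\ref{thm:main} gives the following improvement of \cite{YNYF,Shifted}.

\begin{corollary}[Rounding error analysis of CholeskyQR2]
Under Assumption~\ref{as:order}, if $(r+9n)\uu\,\varphi(XD)\le0.05$ for some positive
diagonal $D$, then CholeskyQR2 completes, with
$\norm{Q^\top Q-I_n}_F\le3(r+14n)\sqrt n\,\uu$ and $\norm{QR-X}_F\le15n^{3/2}\uu\norm X_2$.
\end{corollary}

\begin{corollary}[Arbitrary summation orders]\label{cor:any}
Without Assumption~\ref{as:order}, suppose that \eqref{eq:h1}--\eqref{eq:h3} hold with
$\psi(XD)^2$ and $\Psi^2$ in place of $\varphi(XD)$ and $\Phi$. Then Algorithm~\ref{alg:R}
completes, and
\[
\norm{Q^\top Q-I_n}_F\le3(r+14n)\uu\,\Psi^2,\qquad
\norm{QR-X}_F\le15n^{3/2}\uu\,\Psi\norm X_2 .
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:classical} gives
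$\norm{Y^\top Y-M^\top M}_F\le\gamma_k\norm M_F^2+\gamma_{n+1}\norm Y_F^2$. Taking traces also
gives $(1-\gamma_{n+1})\norm Y_F^2\le(1+\gamma_k)\norm M_F^2$. So Lemma~\ref{lem:gram} holds
with $\psi^2$ in place of $\varphi$, with the same argument against breakdown.
By Lemma~\ref{lem:classical} again, the bounds of Lemma~\ref{lem:solve} hold with an extra
factor $\sqrt n$. In the estimate of $\vartheta$ and in \eqref{eq:f}, this turns $\psi$ into
$\sqrt n\,\psi$. There we use $\sqrt n\,\psi\le\psi^2$ instead of $\psi\le\varphi$. The other
steps are unchanged, and the residual bound keeps the extra factor.
\end{proof}

By Lemma~\ref{lem:T}, the first bound is $O(L^2rn(1+\ln\rho)^2\uu)$ for a Gaussian sketch.
So for every summation order, the factor $\rho^2$ coming from \eqref{eq:old} is reduced
to a squared logarithm.

\subsection{Lower bounds of orthogonality}
In this part, $C$ is accumulated in increasing order of the rows. The first result shows
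that no analysis in the standard model can improve the order $r\sqrt{n\rho}\,\uu$, for any
sketch size. Its matrix has one dense column and one non-zero entry in each other column.

\begin{theorem}[Lower bound in the standard model]\label{thm:low1}
Let $m\ge2n$ and $m\sqrt{n\rho}\,\uu\le1$. Let $X$ consist of $I_n$ followed by $m-n$ rows
$\alpha e_1^\top$, where $0<(m-n)\alpha^2\le1$, so that $\kappa_2(X)\le\sqrt2$. For a Gaussian
sketch, with probability at least $1/2$, there is a run with
\[
\norm{Q^\top Q-I_n}_F\ge m\sqrt{n\rho}\,\uu/13 .
\]
\end{theorem}
\begin{proof}
Take $\delta=\uu$ in the last $m-n$ additions of each diagonal entry of $C$, and $\delta=0$
elsewhere. Then $W=UT^{-1}$. Its last $m-n$ rows are non-zero multiples of $e_1^\top T^{-1}$,
which almost surely has no zero entry. So the run is admissible. The first $n$ rows of $W$
form $R_0^{-1}T^{-1}$ and carry at least half of the squared norm of each column. Hence
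$C=W^\top W+\Lambda$, where $\Lambda$ is diagonal and
$\Lambda_{jj}\ge m\uu\norm{T^{-1}e_j}_2^2/4$.

Let $N=T^\top\Lambda T\succeq0$. The matrix $Q^\top Q$ is similar to
$C^{-1}W^\top W=T(I_n+N)^{-1}T^{-1}$. Therefore
\begin{equation}\label{eq:N}
\norm{Q^\top Q-I_n}_F\ge\frac{\norm N_F}{1+\norm N_F},\qquad
\norm N_F^2\ge\sum_j\Lambda_{jj}^2T_{jj}^4\ge\frac{(m\uu)^2}{16}\sum_j\zeta_j^{-2},
\end{equation}
where $\zeta_j^{-1}=T_{jj}^2\norm{T^{-1}e_j}_2^2=1+\norm{T_{j-1}^{-1}T_{1:j-1,j}}_2^2$.

The vector $\sqrt s\,T_{1:j-1,j}$ is standard Gaussian and independent of $T_{j-1}$. By its
rotational invariance and Lemma~\ref{lem:known}(d), $\zeta_j^{-1}$ is distributed as
$1+\chi^2_{j-1}/\chi^2_{s-j+2}$. So $\zeta_j$ has mean $b_j=(s-j+2)/(s+1)$, including
$\zeta_1=1$. We have
\[
S:=\sum_jb_j^{-2}\ge(s+1)^2\Big(\frac1{s-n+2}-\frac1{s+2}\Big)\ge\frac{n\rho}2 .
\]
By Markov's inequality, $\sum_j\zeta_jb_j^{-3}\le2S$ with probability at least $1/2$. On this
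event, H\"older's inequality gives $S\le(\sum_j\zeta_j^{-2})^{1/3}(2S)^{2/3}$, so
$\sum_j\zeta_j^{-2}\ge n\rho/8$. Thus $\norm N_F\ge m\sqrt{n\rho}\,\uu/12$, and \eqref{eq:N}
proves the claim.
\end{proof}

The second result shows that the order $m\sqrt n\,\uu$ occurs in actual arithmetic.

\begin{theorem}[Lower bound for rounding to nearest]\label{thm:low2}
There are absolute constants $a_1,a_2,a_3>0$ with the following property. Let $m\ge a_1n^2$
and $m\sqrt n\,\uu\le a_2$, and use binary round-to-nearest arithmetic with
Assumption~\ref{as:order}. Then there is a floating-point matrix $X$ with $\kappa_2(X)=1$
such that
\[
\norm{Q^\top Q-I_n}_F\ge a_3\,m\sqrt n\,\uu
\]
for every $\frac12$-embedding $\Omega$ satisfying \eqref{eq:h1} with $D=I_n$.
\end{theorem}
\begin{proof}
There are $n$ four-wise independent uniform signs on a uniform sample space of size
$O(n^2)$ \cite{ABI}. For large $a_1$, stacking copies of this space gives
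$B\in\{\pm1\}^{\ell\times n}$ with $m/2\le\ell\le m-n$ and
\begin{equation}\label{eq:B}
\sum_k(Bz)_k^2=\ell\norm z_2^2,\qquad\sum_k(Bz)_k^4\le3\ell\norm z_2^4
\qquad\text{for all }z .
\end{equation}
Let $\alpha$ be the power of two with $\uu/256<\alpha^2\le\uu/64$. Let $X$ consist of $I_n$,
then $\alpha B$, then zero rows. We have $X^\top X=(1+\ell\alpha^2)I_n$.

For small $a_2$, Theorem~\ref{thm:main} applies. By its proof, the singular values of $Y$ lie in
$[0.6,1.42]$, and $\norm W_2,\norm Z_2,\norm Q_2\le2$. Applying \eqref{eq:solve} to a single
row $x^\top$ of $X$ shows that the corresponding row of $W$ differs from $x^\top Y^{-1}$ by
$O(n^{3/2}\uu)\norm x_2$.

Fix $j$ and put $z=Y^{-1}e_j$, so that $0.7\le\norm z_2\le2$. Then
$W_{kj}=z_k+O(n^{3/2}\uu)$ for $k\le n$, and $W_{n+k,j}=\alpha((Bz)_k+O(n^2\uu))$ for
$k\le\ell$. Note that $n^2\uu\le a_2/a_1$. Let $c$ be the computed partial sum of $C_{jj}$
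after $n$ rows. Its rounding error is $O(n\uu)$. Let $f_k=fl(W_{n+k,j}^2)$. For small $a_2$,
\eqref{eq:B} and the triangle inequality give
\[
c\ge0.9\norm z_2^2,\qquad\sum_kW_{n+k,j}^2\ge0.9\,\ell\alpha^2\norm z_2^2,\qquad
\sum_kf_k^2\le4\ell\alpha^4\norm z_2^4 .
\]
The later partial sums are at least $c$. Under rounding to nearest, adding $f_k<\uu c/2$ does
not change such a sum. Adding any other $f_k$ raises it by at most $2f_k\le4f_k^2/(\uu c)$.
So the total computed increase is at most
$16\ell\alpha^4\norm z_2^2/(0.9\uu)\le0.3\,\ell\alpha^2\norm z_2^2$. Therefore
\[
|(E_1)_{jj}|\ge0.6\,\ell\alpha^2\norm z_2^2-O(n\uu)\ge m\uu/2000-O(n\uu)
\qquad\text{for every }j .
\]
Finally,
\[
Z^\top(Q^\top Q-I_n)Z=-E_1-E_2+W^\top E_3+E_3^\top W+E_3^\top E_3 .
\]
By \eqref{eq:chol} and \eqref{eq:solve}, $\norm{E_2}_F$ and $\norm{E_3}_F$ are $O(n^{3/2}\uu)$.
Thus $4\norm{Q^\top Q-I_n}_F\ge m\sqrt n\,\uu/2000-O(n^{3/2}\uu)$, which proves the claim for
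large $a_1$.
\end{proof}

\subsection{Comparison with the existing results}\label{sec:cmp}
Assume the hypotheses of Lemma~\ref{lem:GF} and take $D=I_n$. Lemma~\ref{lem:classical} gives
$\norm{E_S}_2\le\omega\norm X_F\le\sqrt{1-\epsilon}\,\sigma_n(X)/10.5$, which implies
\eqref{eq:h1}. Since $k+9n\le5(k+n)$ for $k\ge n$, we also have
\[
(s+9n)\uu\,\kappa_2(T)^2\psi(X)^2\le\frac5{10.5^2}<0.05,\qquad
(r+9n)\uu\,\Psi^2\le5\Big(\frac{11}{116}\Big)^2<0.05 .
\]
As $\varphi\le\psi^2$, both Theorem~\ref{thm:main} and Corollary~\ref{cor:any} cover every
pair $(X,\Omega)$ covered by Lemma~\ref{lem:GF}.

Table~\ref{tab} compares the orders for a Gaussian sketch and fixed $p$. It uses
$\norm\Omega_F\approx\sqrt m$ and $\varphi(X)\le j_0\kappa_2(X)^2$. Lemma~\ref{lem:GF} requires
$\kappa_\epsilon\le88/3$, so it does not cover typical square sketches for large $n$. The earlier
entry for $s=n$ is \eqref{eq:old} with $\kappa_2(W)\approx n$.

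\begin{table}[ht]
\centering
\caption{Orders of the bounds for RCholeskyQR2 under Assumption~\ref{as:order}}\label{tab}
\renewcommand{\arraystretch}{1.3}\small
\begin{tabular}{||l l c c||}
\hline
Sketch & Quantity & Earlier & This work\\
\hline
Fixed $\epsilon$ & Orthogonality & $mn\uu$ & $r\sqrt n\,\uu$\\
 & Relative residual & $(j_0n^{3/2}+n^2)\uu$ & $n^{3/2}\uu$\\
 & Limit on $\kappa_2(X)$ from $G$ & $(j_0^2s\uu)^{-1/2}$ & $(j_0s\uu)^{-1/2}$\\
 & Limit on $\kappa_2(X)$ from $A$ & $(j_0m^{3/2}\uu)^{-1}$ & $(j_0t\uu)^{-1}$\\
\hline
$s=n$ & Orthogonality & $mn^3\uu$ & $rn\uu$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
With a common summation order and a Gaussian sketch, the worst-case loss of orthogonality
of RCholeskyQR2 in the standard model has order $r\uu\sqrt{ns/(s-n+1)}$, and the residual
bound depends only logarithmically on the distortion. The same upper bounds hold for RHC.
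We do not claim that the constants, the residual bound or the conditions on $X$ are optimal.
The factor $\sqrt\rho$ is proved necessary in the standard model only. Whether rounding to
nearest attains it remains open.

\end{document}
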